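\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DeclarePairedDelimiter{\trunc}{\lceil}{\rceil}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Proj}{\mathrm{Proj}_{\mathcal{W}}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{approx}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Looking Ahead Simplifies the Analysis of $Q$-Learning\\
with Target Network and Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Clarke and Maguluri established a finite-sample bound for $Q$-learning with linear function approximation, a target network and truncation. Their proof delegates its hard step to a general theorem on Markovian stochastic approximation. We give a self-contained proof of about one page. It adds to the squared error a finite sum over upcoming samples, after which four one-line inequalities yield a one-step contraction. No burn-in period, multi-step estimate, boundedness induction or Poisson equation is needed. The resulting bound has smaller constants and holds for every stepsize in $(0,1]$. Separately, we correct a slip in the definition of the approximation error and justify the stated sample complexity when all samples are counted.
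\end{abstract}

\section{Introduction}
$Q$-learning with function approximation underlies the Deep $Q$-Network \cite{mnih}, one of the best-known algorithms in reinforcement learning (RL). Yet it can diverge even with linear features \cite{baird}. Chen, Clarke and Maguluri \cite[Theorem 3.1]{ccm} showed that a target network and truncation remove this instability: from one trajectory, the algorithm finds the optimal $Q$-function up to an approximation error, using $\tilde{\mathcal{O}}(\epsilon^{-2})$ samples.

Their algorithm has two loops. The outer loop is approximate value iteration and takes a few lines to analyze. The difficulty lies in the inner loop, whose iterates are not projected and are correlated with the samples. For this loop, \cite{ccm} quotes a theorem from \cite{nonlinear}. This paper replaces that theorem by a direct argument, and makes two contributions.

\begin{itemize}
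\item \textbf{A Short Proof.} Appendix \ref{ap:main} proves the finite-sample bound from first principles. It compares only consecutive iterates, and it uses the definition of the mixing time once. The constants $2$ and $24$ of \cite{ccm} become $\sqrt2$ and $10$, and the conditions imposed there on the stepsize and on the length of the inner loop are not needed.
\item \textbf{Two Repairs.} The approximation error must be taken over truncated linear functions, as the proof in \cite{ccm} implicitly does. With the definition printed there, the bound is false (Appendix \ref{ap:example}). Also, the bound yields the stated sample complexity only for one inner loop. We prove it for the whole run (Appendix \ref{ap:count}). Neither appendix is used in the short proof.
\end{itemize}

\subsection{Related Work}
Mean-square bounds for Markovian stochastic approximation are well known; see \cite{survey} for a survey. Our contribution to the inner loop is the proof and not the rate, so we group earlier work by technique.

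\textbf{Conditioning on a Past Iterate.} The standard approach \cite{bhandari,srikant,nonlinear} replaces the current iterate by the one from a mixing time earlier. The simplest version we know that needs no projection is due to Mitra \cite{mitra}. It bounds the iterates during an initial period, bounds their displacement over a mixing time, splits the noise into four terms, proves boundedness by induction, and then returns to the recursion. Our proof has none of these stages, because the same one-step inequality holds from time zero.

\textbf{Modified Lyapunov Functions.} Correcting a Lyapunov function by the expected future noise is Kushner's perturbed Lyapunov method \cite{kushner}. For Markov chains the correction solves a Poisson equation \cite{bmp}; see \cite{agrawal,haque,liu} for recent rates obtained in this way. One must then construct the solution, bound its size and its variation in the iterate, and relate these bounds to the mixing time. Our correction belongs to this tradition, but it is a finite sum of realized terms, with no centering and no conditional expectation. Wang, Li and Giannakis \cite{wang} also look ahead and avoid a burn-in. They sum a Lyapunov function over future \emph{iterates}, which calls for a multi-step expansion. We use future \emph{samples} at the present iterate.

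\textbf{Shifting the Sample Index.} The idea closest to ours is that of Duchi, Agarwal, Johansson and Jordan \cite{emd} and of Agarwal and Duchi \cite{agarwal}. They pair each iterate with a later sample in order to analyze averaged iterates on a bounded domain. We build their shift into a Lyapunov function, so that it controls the last iterate with no boundedness assumption.

\textbf{Target Networks.} Our outer-loop argument is the classical one for approximate value iteration \cite{ndp}, as in \cite{ccm}. Recent analyses of periodic targets treat the tabular case \cite{wille} or a regularized algorithm \cite{yang}.

\section{Background on RL and $Q$-Learning}
Consider a Markov decision process (MDP) with finite state and action sets $\mathcal{S}$ and $\mathcal{A}$, transition matrices $\{P_a\}$, rewards $\cR(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Put $r=1/(1-\gamma)$. The Bellman operator
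\[
[\cH(Q)](s,a)=\cR(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a')
\]
is a $\gamma$-contraction in $\|\cdot\|_\infty$. Since $1+\gamma r=r$, it preserves the ball $\{\|Q\|_\infty\le r\}$, which therefore contains its fixed point $Q^*$.

We approximate $Q^*$ from $\mathcal{W}=\{\Phi\theta:\theta\in\mathbb{R}^d\}$. The matrix $\Phi$ has full column rank, and its rows $\phi(s,a)^\top$ satisfy $\|\phi(s,a)\|_2\le1$. This is implied by the normalization $\|\phi(s,a)\|_1\le 1$ of \cite{ccm}.

\section{Algorithm and Finite-Sample Guarantees}
We recall the algorithm and then state the results. All proofs are in the appendices.

\subsection{The Algorithm}
Following \cite{ccm}, let $\trunc{x}$ denote the result of clipping every entry of $x$ to $[-r,r]$. This map is non-expansive in $\|\cdot\|_\infty$.

\begin{algorithm}[h]
\caption{Linear $Q$-learning with target network and truncation \cite{ccm}}\label{alg}
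\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $T,K$, stepsize $\alpha$, behavior policy $\pi_b$, state $S_0$, and $\hat\theta_0=0$
\FOR{$t=0,\dots,T-1$}
\STATE $\theta_{t,0}=0$
\FOR{$k=0,\dots,K-1$}
\STATE Draw $A_k\sim\pi_b(\cdot|S_k)$ and $S_{k+1}\sim P_{A_k}(S_k,\cdot)$
\STATE $\phi_k=\phi(S_k,A_k)$ and $y_k=\cR(S_k,A_k)+\gamma\max_{a}\trunc{\phi(S_{k+1},a)^\top\hat\theta_t}$
\STATE $\theta_{t,k+1}=\theta_{t,k}+\alpha\phi_k(y_k-\phi_k^\top\theta_{t,k})$
\ENDFOR
\STATE $\hat\theta_{t+1}=\theta_{t,K}$ and $S_0=S_K$
\ENDFOR
\STATE \textbf{Output:} $\hat\theta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Guarantees}
\begin{assumption}\label{as}
Every $\pi_b(a|s)$ is positive, and the transition matrix $P$ of $\{S_k\}$ under $\pi_b$ is irreducible and aperiodic.
\end{assumption}

Let $\mu$ be the stationary distribution of $P$. The distances $\Delta_k=\max_s\|P^k(s,\cdot)-\mu\|_{\mathrm{TV}}$ decay geometrically \cite[Theorem 4.9]{levin}, so the mixing time $t_\alpha=\min\{k\ge0:\Delta_k\le\alpha\}$ is $\mathcal{O}(\log(1/\alpha))$ as $\alpha\to0$. Let $D$ be the diagonal matrix with entries $\mu(s)\pi_b(a|s)$, and let $\lambda\in(0,1]$ be the smallest eigenvalue of $\Sigma=\Phi^\top D\Phi$. The orthogonal projection onto $\mathcal{W}$ for the inner product $\langle x,y\rangle_D=x^\top Dy$ is $\Proj=\Phi\Sigma^{-1}\Phi^\top D$. Define
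\[
\hat Q_t=\trunc{\Phi\hat\theta_t},\qquad
\Gamma(Q)=\trunc{\Proj\cH(Q)},\qquad
\Eapp=\sup_{Q=\trunc{\Phi\theta},\ \theta\in\mathbb{R}^d}\|\Gamma(Q)-\cH(Q)\|_\infty .
\]

\begin{theorem}\label{thm}
Under Assumption \ref{as}, for all $\alpha\in(0,1]$, $K\ge1$ and $T\ge0$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\|\hat Q_T-Q^*\|_\infty\le
\underbrace{\gamma^T\|\hat Q_0-Q^*\|_\infty}_{E_1}
+\underbrace{\frac{\sqrt2\,(1-\lambda\alpha)^{K/2}}{\lambda^{1/2}(1-\gamma)^2}}_{E_2}
+\underbrace{\frac{10\sqrt{\alpha(t_\alpha+1)}}{\lambda(1-\gamma)^2}}_{E_3}
+\underbrace{\frac{\Eapp}{1-\gamma}}_{E_4}.
\end{equation}
\end{theorem}

The bound in \cite[Theorem 3.1]{ccm} assumes $\alpha\le\lambda(1-\gamma)^2/130$ and $K\ge t_\alpha+1$. It has $2(1-\lambda\alpha)^{(K-t_\alpha-1)/2}$ in the numerator of $E_2$, and $24$ in place of $10$ in $E_3$. It therefore follows from \eqref{eq:main} term by term, with $\Eapp$ understood as follows.

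\begin{remark}
Two definitions of $\Eapp$ appear in \cite{ccm}. Its Appendix D.1 takes the supremum over all $Q$ with $\|Q\|_\infty\le r$. That quantity is at least ours, so our results hold for it too. Its Section 3.2 also requires $Q\in\mathcal{W}$, although the proof applies the definition to $\hat Q_t$, which need not lie in $\mathcal{W}$. Appendix \ref{ap:example} shows that the bound fails under that requirement.
\end{remark}

We turn to sample complexity. From now on, $c$ and $C$ denote positive constants that may change from line to line. They and the $\mathcal{O}$-constants depend only on $\{P_a\}$, $\pi_b$ and $\Phi$. Let $\epsilon\in(0,1)$ and $L=\log(3r/\epsilon)$. Each of $E_1,E_2,E_3$ is at most $\epsilon/3$ when
\[
T\ge rL,\qquad \alpha=c\,\epsilon^2/(r^4L),\qquad K\ge CL/\alpha .
\]
So $K=\mathcal{O}(\epsilon^{-2}(1-\gamma)^{-4}L^2)$ suffices for an error of $\epsilon+E_4$. This is the expression $\mathcal{O}(\epsilon^{-2}\log^2(1/\epsilon))\,\tilde{\mathcal{O}}((1-\gamma)^{-4})$ that \cite{ccm} reads off from its bound.

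The whole run, however, uses $TK$ samples, which is larger by a factor $rL$. The next result shows that the expression in \cite{ccm} bounds this total as well.

\begin{proposition}\label{prop:count}
Under Assumption \ref{as}, for every $\epsilon\in(0,1)$ there are $\alpha$, $K$ and $T$ such that $\E\|\hat Q_T-Q^*\|_\infty\le\epsilon+E_4$ and $TK\le C\epsilon^{-2}(1-\gamma)^{-3}L^2$.
\end{proposition}

Here $C$ depends on the smallest entry of $D$, in addition to $\lambda$ and the mixing rate. The exponent $3$ thus concerns fixed dynamics and features, and is not a minimax claim.

\section{The Reason that Looking Ahead Simplifies the Analysis}\label{sec:why}
\textbf{Summary.} The change in the squared error pairs the current iterate with the current sample, and these two are correlated. We add a sliding sum that cancels this pairing and leaves one with a sample that has already mixed.

\subsection{The Classical Lyapunov Function}
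Consider one inner loop, with a fixed initial state and a fixed target $Q=\trunc{\Phi\hat\theta}$, and drop the index $t$. For the analysis only, let the trajectory continue beyond time $K$ with the same target. Set
\[
\theta^*=\Sigma^{-1}\Phi^\top D\cH(Q),\qquad x_k=\theta_k-\theta^*,\qquad
\xi_j=y_j-\phi_j^\top\theta^*,\qquad h_j(x)=(\phi_j^\top x)(\xi_j-\phi_j^\top x).
\]
Then $\Phi\theta^*=\Proj\cH(Q)$, and the update becomes
\begin{equation}\label{eq:update}
x_{k+1}=x_k+\alpha\phi_k(\xi_k-\phi_k^\top x_k).
\end{equation}
To first order, $\|x_k\|_2^2$ changes by $2\alpha h_k(x_k)$. For a fixed $x$ and a stationary sample, this term has the right sign:
\begin{equation}\label{eq:stat}
\E_{S_j\sim\mu}[h_j(x)]=x^\top\Phi^\top D\big(\cH(Q)-\Phi\theta^*\big)-x^\top\Sigma x
=-x^\top\Sigma x\le-\lambda\|x\|_2^2 .
\end{equation}
We cannot apply \eqref{eq:stat} to $h_k(x_k)$, because $S_k$ need not be close to stationary given $x_k$.

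\subsection{Introducing the Look-Ahead Sum}
Let $n=t_\alpha$. Given $x_k$, the state $S_{k+n}$ \emph{is} close to stationary, so we would prefer to see $h_{k+n}(x_k)$. With $\rho=2r/\sqrt\lambda$, define
\begin{equation}\label{eq:M}
M_k=\|x_k\|_2^2+2\alpha\sum_{j=k}^{k+n-1}\Big(h_j(x_k)-\frac{\rho^2}{4}\Big).
\end{equation}
When $k$ increases by one, the term $h_k(x_k)$ leaves the sum and cancels the first-order change in $\|x_k\|_2^2$, while the term with index $k+n$ enters. The constant $\rho^2/4$ makes the sum non-positive. This leads to the following bound.

\begin{proposition}\label{prop:inner}
Suppose that Assumption \ref{as} holds and that $\beta:=\alpha(t_\alpha+1)\le\lambda/8$. Then, for every initial state, every target and every $K\ge0$,
\[
\E\|\theta_K-\theta^*\|_2^2\le\frac{2r^2}{\lambda}(1-\lambda\alpha)^K+\frac{96r^2\beta}{\lambda^2}.
\]
\end{proposition}

\section{Conclusion and Future Work}
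The finite-sample bound for $Q$-learning with target network and truncation follows from two one-step recursions, one for $\|\hat Q_t-Q^*\|_\infty$ and one for $M_k$. We leave open whether the total number of samples is $\tilde{\mathcal{O}}(\epsilon^{-2}(1-\gamma)^{-4})$ with a constant depending only on $\lambda$ and the mixing rate. With such a constant, both \eqref{eq:main} and the bound of \cite{ccm} give the exponent $5$.

\appendix

\section{MDP Example Concerning the Approximation Error}\label{ap:example}
Let $\mathcal{E}'$ be the supremum of $\|\Gamma(Q)-\cH(Q)\|_\infty$ over $Q\in\mathcal{W}$ with $\|Q\|_\infty\le r$. We show that the bound of \cite{ccm} fails with $\mathcal{E}'$ in place of $\Eapp$.

Take two states, two actions and $\gamma=1/5$, so that $r=5/4$. Every transition leads to $s_2$ with probability $p$, and to $s_1$ otherwise. Let $\pi_b(a_2|s)=1/82$ in both states. In the order $(s_1,a_1),(s_1,a_2),(s_2,a_1),(s_2,a_2)$, let
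\[
\Phi=(\tfrac1{45},\tfrac15,1,1)^\top,\qquad \cR=(\tfrac1{18},\tfrac12,1,1)^\top .
\]
We first compute at $p=0$, where $\Sigma$ is still positive. Writing $m=\max_aQ(s_1,a)$, we have
\[
\cH(Q)=\cR+\tfrac m5\mathbf{1},\qquad \Proj\cH(Q)=(\tfrac52+5m)\Phi .
\]
If $Q\in\mathcal{W}$ and $\|Q\|_\infty\le5/4$, then $|m|\le1/4$ and
\[
\Gamma(Q)-\cH(Q)=\big(-\tfrac{4m}{45},\ \tfrac{4m}5,\ \tfrac14-\tfrac m5,\ \tfrac14-\tfrac m5\big)^\top .
\]
Hence $\mathcal{E}'\le3/10$. At $(s_1,a_2)$, the iterates $\Gamma(0),\Gamma^2(0),\Gamma^3(0)$ take the values $1/2$, $1$, $5/4$, while $Q^*$ takes the value $5/8$. Thus
\[
\|\Gamma^3(0)-Q^*\|_\infty\ge0.625>0.385\ge\gamma^3\|Q^*\|_\infty+r\mathcal{E}' .
\]
The two outer expressions are continuous in $p$. The strict inequality between them therefore persists for some $p\in(0,1)$, and for this $p$ Assumption \ref{as} holds.

Now take $T=3$ and let $\alpha\to0$ with $K\ge\alpha^{-2}$. The hypotheses of \cite{ccm} eventually hold, and its terms $E_2$ and $E_3$ tend to zero. By Proposition \ref{prop:inner}, $\E\|\hat Q_{t+1}-\Gamma(\hat Q_t)\|_\infty\to0$ for each $t$. Since $\Gamma$ is Lipschitz, $\E\|\hat Q_3-\Gamma^3(0)\|_\infty\to0$, and the bound fails for small $\alpha$.

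\section{Proof of Theorem \ref{thm}}\label{ap:main}

\subsection{Analysis of the Outer Loop}
Let $\theta_t^*$ be the vector $\theta^*$ for the target $\hat Q_t$, so that $\Gamma(\hat Q_t)=\trunc{\Phi\theta_t^*}$. Then
\begin{align}
\eta_t:=\|\hat Q_{t+1}-\cH(\hat Q_t)\|_\infty
&\le\big\|\trunc{\Phi\theta_{t,K}}-\trunc{\Phi\theta_t^*}\big\|_\infty+\Eapp\notag\\
&\le\|\theta_{t,K}-\theta_t^*\|_2+\Eapp .\label{eq:eta}
\end{align}
Since $\cH$ is a contraction, $\|\hat Q_{t+1}-Q^*\|_\infty\le\gamma\|\hat Q_t-Q^*\|_\infty+\eta_t$. The case $T=0$ is trivial. For $T\ge1$, put $\delta=\max_{t<T}\E\|\theta_{t,K}-\theta_t^*\|_2$ and iterate to get
\begin{equation}\label{eq:outer}
\E\|\hat Q_T-Q^*\|_\infty\le E_1+r\delta+E_4 .
\end{equation}

\subsection{Analysis of the Inner Loop (Proof of Proposition \ref{prop:inner})}\label{ap:inner}
We use the notation of Section \ref{sec:why}. Projection does not increase $\|\cdot\|_D$, so $\lambda\|\theta^*\|_2^2\le\|\Phi\theta^*\|_D^2\le r^2$. Hence $\|x_0\|_2^2\le r^2/\lambda$ and $|\xi_j|\le r+r/\sqrt\lambda\le\rho$.

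Put $G_k=\rho+\|x_k\|_2$, so that $\|x_{k+1}-x_k\|_2\le\alpha G_k$ by \eqref{eq:update}. Let $\cF_k$ be the history up to and including $S_k$, which determines $x_k$. For all $j,k\ge0$,
\begin{gather}
\|x_{k+1}\|_2^2\le\|x_k\|_2^2+2\alpha h_k(x_k)+\alpha^2G_k^2,\label{eq:a}\\
h_j(x_{k+1})\le h_j(x_k)+2\alpha G_k^2,\label{eq:b}\\
0\le\rho^2/4-h_j(x_k)\le G_k^2,\label{eq:c}\\
\E[h_{k+n}(x_k)\mid\cF_k]\le-\lambda\|x_k\|_2^2+\alpha G_k^2.\label{eq:d}
\end{gather}
Inequality \eqref{eq:a} comes from squaring \eqref{eq:update}. For \eqref{eq:b}, the function $h_j$ is concave, and its gradient $\phi_j(\xi_j-2\phi_j^\top x_k)$ at $x_k$ has norm at most $2G_k$. For \eqref{eq:c}, the middle expression lies between the two squares $(|\phi_j^\top x_k|\pm\rho/2)^2$. For \eqref{eq:d}, the law of $S_{k+n}$ given $\cF_k$ is within $\alpha$ of $\mu$ in total variation. By \eqref{eq:c}, all possible samples give values of $h_{k+n}(x_k)$ in one interval of length $G_k^2$, so the conditional mean is within $\alpha G_k^2$ of the stationary mean \eqref{eq:stat}.

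Apply \eqref{eq:a} and \eqref{eq:b} to $M_{k+1}$, defined in \eqref{eq:M}. On every sample path,
\[
M_{k+1}\le M_k+2\alpha h_{k+n}(x_k)+(4n+1)\alpha^2G_k^2 .
\]
Write $u_k=\E\|x_k\|_2^2$. Using \eqref{eq:d} and $G_k^2\le2\rho^2+2\|x_k\|_2^2$, we obtain
\begin{align*}
\E M_{k+1}&\le\E M_k-2\alpha\lambda u_k+8\alpha\beta(\rho^2+u_k)\\
&\le\E M_k-\alpha\lambda u_k+8\alpha\beta\rho^2\tag{$8\beta\le\lambda$}\\
&\le(1-\alpha\lambda)\E M_k+8\alpha\beta\rho^2.\tag{$\E M_k\le u_k$ by \eqref{eq:c}}
\end{align*}
Hence $\E M_K\le(1-\alpha\lambda)^Ku_0+8\beta\rho^2/\lambda$. On the other hand, \eqref{eq:c} and $\beta\le1/8$ give
\[
\E M_K\ge u_K-4\beta(\rho^2+u_K)\ge u_K/2-4\beta\rho^2 .
\]
Since $\lambda\le1$, it follows that $u_K\le2(1-\alpha\lambda)^Ku_0+24\beta\rho^2/\lambda$. Substituting $u_0\le r^2/\lambda$ and $\rho^2=4r^2/\lambda$ proves the proposition.\qed

\subsection{Putting Together}
If $\beta>\lambda/8$, then $E_3>10r^2/\sqrt8>2r\ge\|\hat Q_T-Q^*\|_\infty$, so \eqref{eq:main} holds. Otherwise, condition on the history at the start of each inner loop, which fixes its target and its initial state. Proposition \ref{prop:inner} and Jensen's inequality give
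\[
\delta\le\frac{\sqrt2\,r}{\sqrt\lambda}(1-\lambda\alpha)^{K/2}+\frac{10r\sqrt\beta}{\lambda}.
\]
Thus $r\delta\le E_2+E_3$, and \eqref{eq:outer} yields \eqref{eq:main}.\qed

\section{Proof of Proposition \ref{prop:count}}\label{ap:count}
We may assume $\Eapp\le2$, because the error never exceeds $2r$. We first remove the logarithm carried by $t_\alpha$. We then show that the noise $\xi_j$ is, on average, of constant size rather than of size $r$.

\subsection{Removing the Mixing Time}
Here we center the look-ahead sum and let it run to infinity, which is the classical correction \cite{kushner,bmp}. That this saves a logarithm is known \cite{agrawal}.

In Appendix \ref{ap:inner}, let $\rho$ now be any bound on $|\xi_j|$ that is valid for all possible samples. Inequalities \eqref{eq:a} and \eqref{eq:c} still hold. Put $g_k=\E G_k^2\le2\rho^2+2u_k$ and $\tau=\sum_{i\ge0}\Delta_i<\infty$, and define
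\[
\tilde h_j(x)=h_j(x)+x^\top\Sigma x,\qquad v_k=u_k+2\alpha\sum_{j\ge k}\E\tilde h_j(x_k).
\]
The argument for \eqref{eq:d} gives $|\E\tilde h_j(x_k)|\le\Delta_{j-k}g_k$, so $|v_k-u_k|\le2\alpha\tau g_k$. For $\alpha\le1$ and every possible sample,
\[
|h_j(x_{k+1})-h_j(x_k)|=|\phi_j^\top(x_{k+1}-x_k)|\,|\xi_j-\phi_j^\top(x_k+x_{k+1})|\le3\alpha G_k^2 .
\]
The same argument, conditioning on $\cF_{k+1}$, now gives $\E[\tilde h_j(x_{k+1})-\tilde h_j(x_k)]\le6\alpha\Delta_{j-k-1}g_k$ for $j>k$. Suppose that $(2+28\tau)\alpha\le\lambda$. Then, by \eqref{eq:a},
\begin{align*}
v_{k+1}&\le v_k-2\alpha\lambda u_k+(1+12\tau)\alpha^2g_k\\
&\le(1-\alpha\lambda)v_k-\alpha\lambda u_k+(1+14\tau)\alpha^2g_k
\le(1-\alpha\lambda)v_k+C\alpha^2\rho^2 .
\end{align*}
Moreover, $|v_k-u_k|\le u_k/7+4\alpha\tau\rho^2$. Iterating therefore gives $u_K\le2(1-\alpha\lambda)^Ku_0+C\alpha\rho^2$, and so
\begin{equation}\label{eq:nolog}
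\E\|\theta_K-\theta^*\|_2\le Cre^{-\alpha\lambda K/2}+C\sqrt\alpha\,\rho .
\end{equation}

\subsection{Bounding the Noise}
Let $V_t(s)=\max_a\hat Q_t(s,a)$ and $z_t(s)=\max_{s'}V_t(s')-V_t(s)\ge0$. In inner loop $t$, write $f=\cH(\hat Q_t)$ and $w=\Proj f$. Then $|y_j-f(S_j,A_j)|\le\|z_t\|_\infty$. Since $\langle w-f,w\rangle_D=0$ and $\|w\|_D\le r$,
\[
rD_{\min}\|w-\trunc{w}\|_\infty\le\langle w-\trunc{w},w\rangle_D=\langle f-\trunc{w},w\rangle_D\le r\Eapp ,
\]
where $D_{\min}$ is the smallest diagonal entry of $D$. The first inequality holds because $(b-\trunc{b})b\ge r|b-\trunc{b}|$ for every real $b$. Hence $\|w-f\|_\infty\le(1+1/D_{\min})\Eapp\le C$, and \eqref{eq:nolog} applies to inner loop $t$ with $\rho=\|z_t\|_\infty+C$.

It remains to bound $z_t$. We adapt the familiar fact that value iterates have bounded span in a communicating MDP (see, e.g., \cite{jaksch}). With $\eta_t$ from \eqref{eq:eta}, we have $\max_s V_{t+1}(s)\le1+\gamma\max_s V_t(s)+\eta_t$. A maximum over actions is at least the $\pi_b$-average, so also $V_{t+1}\ge\gamma PV_t-\eta_t\mathbf{1}$. Subtracting gives
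\[
0\le z_{t+1}\le Pz_t+(1+2\eta_t)\mathbf{1},\qquad z_0=0 .
\]
Choose $N$ such that all entries of $P^N$ are at least some $q>0$. Each $z_t$ has a zero entry, so $\|P^Nz_t\|_\infty\le(1-q)\|z_t\|_\infty$. Iterate the last display $N$ times, or back to time $0$ if that comes first. By \eqref{eq:eta}, the finite number $\sigma=\max_{t\le T}\E\|z_t\|_\infty$ then satisfies
\[
\sigma\le(1-q)\sigma+N(1+2\delta+2\Eapp),\qquad\text{and hence}\qquad\sigma\le C(1+\delta).
\]

\subsection{Putting Together}
Applying \eqref{eq:nolog} conditionally to each inner loop gives
\[
\delta\le Cre^{-\alpha\lambda K/2}+C\sqrt\alpha\,(1+\delta).
\]
Take $\alpha=c\epsilon^2/r^2$ with $c$ small enough, so that the term in $\delta$ on the right can be absorbed on the left. Then $r\delta\le2\epsilon/3$ for some $K=\mathcal{O}(L/\alpha)$. Let $T$ be the least integer with $T\ge rL$, so that $E_1\le\epsilon/3$. By \eqref{eq:outer}, the error is at most $\epsilon+E_4$, and $TK\le Cr^3L^2/\epsilon^2$.\qed

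\end{document}
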